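# Sharp Smoothness Thresholds for Marginal Functions, with an Application to Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the marginal function $\mu$ of a finite-dimensional parametric program with $C^k$ data, $m$ variables and $q$ equality constraints, where $d:=m-q-1\ge1$. The solution sets are assumed nonempty and locally bounded, and the Mangasarian–Fromovitz condition is assumed at solutions. If $k\ge d$, then at almost every parameter every multiplier of every solution gives the gradient of $\mu$, and the corresponding chain rule holds along all absolutely continuous curves. If $k<d$, every Lipschitz function on $[0,1]$ is such a marginal function. Hölder subgradients of order $s\in(0,1]$ exist almost everywhere when $1+s<k^2/((d+1)k-d)$, and this can fail under the opposite strict inequality. In particular, $2(m-q)$ is the least $k$ that guarantees a second-order expansion of $\mu$ almost everywhere. For bilevel programs with $C^\infty$ data and such a lower level, we deduce that bounded runs of a value function penalty method cluster only at stationary points of the penalty.

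**Keywords:** marginal functions, Lagrange multipliers, Hölder subgradients, Sard theorem, bilevel programming

**Mathematics Subject Classification:** 49J52, 90C31, 58K05

## 1 Introduction

This paper determines how smooth the data of a parametric program must be for its multipliers to give the derivative of its marginal function, and for that function to have Hölder subgradients, at almost every parameter.

Let $U\subset\mathbb R^n$ be open, and let $\varphi,g_1,\dots,g_{p+q}$ be real functions of class $C^k$ on $U\times\mathbb R^m$, where $k\ge1$ is an integer. The *marginal function* is
$$\mu(x):=\inf\{\varphi(x,y)\mid g_i(x,y)\le0\ (i\le p),\ \ g_i(x,y)=0\ (i>p)\},\tag{1.1}$$
and $S(x)$ is the set of minimizers. Put $L:=\varphi+\sum_i\lambda_ig_i$, let $\Lambda(x,y)$ be the set of Karush–Kuhn–Tucker multipliers, and define
$$D(x,y):=\{\nabla_xL(x,y,\lambda)\mid\lambda\in\Lambda(x,y)\},\qquad D(x):=\bigcup_{y\in S(x)}D(x,y).$$
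Unless stated otherwise, we make two assumptions that are customary for the lower level of a bilevel program.

**(A1)** The map $S$ has nonempty values and is locally bounded on $U$.

**(A2)** At each point of $\operatorname{gph}S$, the gradients $\nabla_yg_i$ with $i>p$ are linearly independent, and some $w$ orthogonal to them satisfies $\langle\nabla_yg_i,w\rangle<0$ for all active $i\le p$.

The classical estimate of Gauvin and Dubeau [8] for the Clarke subdifferential is $\bar\partial\mu(x)\subset\operatorname{co}D(x)$. Mordukhovich, Nam and Phan [11, Corollary 5.5] showed that
$$\bar\partial\mu(x)\subset D(x,y)\tag{1.2}$$
when $S$ is inner semicontinuous at $(x,y)$. They also estimated the Hölder subdifferentials of $\mu$ [11, Theorem 7.1] and derived optimality conditions for bilevel programs. These inclusions are upper bounds. They leave open whether the multipliers carry true information about $\mu$, and whether there are Hölder subgradients to estimate.

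Earlier answers rely on additional structure. Milgrom and Segal [10] treat fixed feasible sets and problems with saddle points. When every constraint has its own right-hand side parameter, Sard's theorem gives linear independence of the active gradients for almost all parameters, as in Spingarn and Rockafellar [15]. For a prescribed parameterization, however, linear independence may fail everywhere. Hai, Lara and Mordukhovich [9] obtain exact pointwise formulas under calmness assumptions.

The closest work concerns *conservative* maps in the sense of Bolte and Pauwels [4]. For $D$, this property means that every absolutely continuous curve $x(\cdot)$ in $U$ satisfies, for almost every $t$,
$$(\mu\circ x)'(t)=\langle v,x'(t)\rangle\quad\text{for all }v\in D(x(t)).\tag{1.3}$$
Following Pauwels [13], Bolte, Pauwels and Traoré [5] established this property for data definable in an o-minimal structure, allowing nonsmooth objectives. They also gave a nondefinable counterexample with a differentiable objective. We show that finite smoothness can replace definability, and we find how much is needed.

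Set
$$d:=m-q-1,\qquad s_*:=\frac{k^2}{(d+1)k-d}-1=\frac{(k-1)(k-d)}{(d+1)k-d}.$$
We assume $d\ge1$. This can always be arranged by adding variables with a quadratic cost.

**Theorem 1.1 (smoothness thresholds).** *For programs with $C^k$ data satisfying (A1) and (A2), the following hold.*

**(i)** *If $k\ge d$, then (1.3) holds. For almost every $x$, the function $\mu$ is strictly differentiable at $x$ and $\bar\partial\mu(x)=D(x)=\{\nabla\mu(x)\}$.*

**(ii)** *If $k<d$, every Lipschitz function on $[0,1]$ is the restriction of the marginal function of such a program, with $D(x)$ a nondegenerate interval for all $x\in[0,1]$.*

**(iii)** *Let $0<s\le1$. If $s<s_*$, then $\mu$ has a Hölder subgradient of order $s$ almost everywhere. If $s>s_*$, there is a program for which this fails.*

**(iv)** *If $k\ge2(m-q)$, then $\mu$ has a second-order Taylor expansion almost everywhere. For every smaller $k$ there is a program for which this fails.*

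The counterexamples have $n=1$, $p=2$ and $q=0$. Dummy parameters, variables and constraints extend them to all $n\ge1$, $p\ge2$ and $q\ge0$. We do not decide the case $s=s_*$ in (iii).

Part (i) rests on a Sard theorem along nonsmooth curves, which we prove by adapting arguments of Morse [12] and Bates [3]. Part (iii) uses local polynomial approximation, a method that Yomdin applied to critical values and to suprema of smooth families [20, 21]. The sharp exponent comes from counting only the cubes in which two constraints cross at a sufficiently large angle. The counterexamples build on Whitney's function [17].

Section 2 collects preliminaries, and Section 3 proves the Sard theorem. Sections 4 and 5 contain the positive results, Section 6 the counterexamples, and Section 7 the application to bilevel programming.

## 2 Preliminaries from Parametric Programming

We write $B(x,\rho)$ for a closed Euclidean ball and $C$ for constants that may change from line to line. As in [11], a vector $v$ is a *Hölder subgradient of order* $s>0$ of $\mu$ at $x$ if
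$$\mu(x')\ge\mu(x)+\langle v,x'-x\rangle-C|x'-x|^{1+s}\quad\text{for all }x'\text{ near }x.$$

By (A2) and Robinson's error bound [14], each point of $\operatorname{gph}S$ has a neighborhood on which
$$\mu(x)\le\varphi(x,y)+C\Big(\sum_{i\le p}g_i(x,y)^++\sum_{i>p}|g_i(x,y)|\Big).\tag{2.1}$$
Thus $\mu$ is upper semicontinuous. It is lower semicontinuous by (A1), so $S$ has closed graph. Finitely many of these neighborhoods cover $\{x\}\times S(x)$, and (2.1) then shows that $\mu$ is locally Lipschitz.

Assumption (A2) also makes the multiplier sets nonempty and locally bounded on $\operatorname{gph}S$; see [8]. Hence $D$ is locally bounded and has nonempty values and closed graph.

**Lemma 2.1 (local form of the program).** *Let $k\ge2$ and $x_0\in U$. There are a compact cube $V\subset U$ centered at $x_0$, constants $\delta,C>0$, and finitely many functions of the form*
$$\Phi(x,z)=f\big(x,z,\max_i\theta_i(x,z)\big),\qquad z\in\mathbb R^d,\tag{2.2}$$
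*where $f$ and the finitely many $\theta_i$ are $C^k$ with compact support, such that each $x\in V$ has one of the following properties.*

**(a)** *For some $v$, we have $\mu(x')\le\mu(x)+\langle v,x'-x\rangle+C|x'-x|^2$ on $B(x,\delta)$.*

**(b)** *For some $\Phi$ and $z$, we have $\mu(x)=\Phi(x,z)$, and $\mu(x')\le\Phi(x',z')$ on $B((x,z),\delta)$.*

**Proof.** Fix $\bar y\in S(x_0)$. Near $(x_0,\bar y)$, parameterize the solutions of the equality constraints by a $C^k$ map $y=Y(x,z,t)$ with $(z,t)\in\mathbb R^d\times\mathbb R$. Let $f:=\varphi(x,Y)$.

If some inequality is active at $\bar y$, choose the coordinates so that $\partial_tY$ is the vector $w$ of (A2) at the base point. Each active inequality then takes the form $t\ge\theta_i(x,z)$ with $\theta_i\in C^k$. Put $\theta:=\max_i\theta_i$, and cut off $f$ and the $\theta_i$ away from the base point.

Finitely many smaller charts contain all solutions for $x$ in a small cube $V$, with a uniform margin. Consider a solution with coordinates $(x,z,t)$. If $t=\theta(x,z)$, then (b) holds. If $t>\theta(x,z)$, then $\partial_tf(x,z,t)=0$. Since $\theta$ is Lipschitz, comparison with the feasible point $(x',z,t+\theta(x',z)-\theta(x,z))$ gives (a). In a chart without active inequalities, comparison with $(x',z,t)$ gives (a). $\triangle$

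## 3 A Sard Theorem along Curves

We need a Sard theorem that applies to the curve $(x(t),\mu(x(t)))$, which is not smooth.

A map $v(t,z)$ on an open subset of $\mathbb R\times\mathbb R^e$ is said to be of *class* $\mathcal L^k$ if its $z$-derivatives of orders $0,\dots,k-1$ exist and are locally Lipschitz in $(t,z)$. This class is stable under substitution for $z$.

For $k\ge2$ it is also stable under solving a scalar equation $v=0$ for $z_j$ near a zero with $\partial_{z_j}v\ne0$. Indeed, the solution is Lipschitz by uniform monotonicity in $z_j$. Its derivatives in the other $z$-variables are rational expressions in those of $v$, with powers of $\partial_{z_j}v$ as denominators.

**Lemma 3.1 (Morse decomposition with a Lipschitz parameter).** *Let $v$ be a vector function of class $\mathcal L^k$ on an open set $O\subset\mathbb R\times\mathbb R^e$. Every $A\subset v^{-1}(0)$ is a countable union of sets $A'$ with the following property. There are an interval $J$, a ball $W$ of dimension at most $e$, a constant $C$, and a Lipschitz map $\psi:J\times W\to\mathbb R^e$ with $(t,\psi(t,w))\in O$ throughout, such that each point of $A'$ can be written as $(t,\psi(t,w))$ with*
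$$|v(t,\psi(t,w'))|\le C|w'-w|^k\quad\text{for all }w'\in W.\tag{3.1}$$

**Proof.** We use induction on $k+e$. If $k=1$ or $e=0$, take $\psi(t,w)=w$ on countably many small neighborhoods. Now let $k\ge2$ and $e\ge1$.

On the part of $A$ where $\nabla_zv=0$, apply the induction hypothesis to $\nabla_zv\in\mathcal L^{k-1}$. Integration along the image under $\psi(t,\cdot)$ of the segment $[w,w']$ gives (3.1).

Near any other point of $A$, the zero set of some component of $v$ is parameterized by a Lipschitz map $z=\Theta(t,\zeta)$ of class $\mathcal L^k$, with $\zeta\in\mathbb R^{e-1}$. Countably many such neighborhoods suffice. In each, apply the induction hypothesis to $v(t,\Theta(t,\zeta))$ and compose the resulting maps with $\Theta$. $\triangle$

**Lemma 3.2 (null images).** *Let $k\ge2$ and $E\subset\mathbb R^k$. If $T:E\to\mathbb R$ satisfies $|T(w)-T(w')|\le C|w-w'|^k$, then $T(E)$ is null.*

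**Proof.** By localization and continuous extension, we may assume that $E$ is compact. Covering by cubes shows that null subsets of $E$ have null images.

Fix $j\in\mathbb N$ and a density point $w$ of $E$. For all small $\rho$, every point of $E\cap B(w,\rho)$ is joined to $w$ by $j$ steps in $E$ of length at most $3\rho/j$. Hence $T(E\cap B(w,\rho))$ has diameter at most $Cj^{1-k}\rho^k$. By Vitali's theorem, disjoint balls of this kind with $\rho\le1$ cover almost all of $E$. Thus $T(E)$ has measure at most $Cj^{1-k}$, and we let $j\to\infty$. $\triangle$

**Theorem 3.3 (solvability of the linearized equation).** *Let $F(u,y)$ be a $C^k$ map from an open subset of $\mathbb R^N\times\mathbb R^m$ to a Euclidean space. Let $u(\cdot)$ be any map from an interval to $\mathbb R^N$. For almost every $t$ at which $u$ is differentiable, every $y$ with*
$$F(u(t),y)=0\quad\text{and}\quad\dim\ker\nabla_yF(u(t),y)\le k$$
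*satisfies $\nabla_uF(u(t),y)\,u'(t)\in\operatorname{range}\nabla_yF(u(t),y)$.*

**Proof.** Call a pair $(t,y)$ *bad* if it satisfies the hypotheses but not the conclusion. We split the bad pairs into countably many sets with null projections on the $t$-axis.

First fix the rank of $\nabla_yF$ and a nonsingular minor of that size. Write $F=(F_1,F_2)$ and $y=(z,y_1)$, where $\nabla_{y_1}F_1$ is invertible and $z\in\mathbb R^e$ with $e\le k$. We may restrict attention to a box in which $F_1=0$ is equivalent to $y_1=\omega(u,z)$. We may also assume that $f(u,z):=F_2(u,z,\omega(u,z))$ has bounded derivatives up to order $k$ there.

At a bad pair, $f=0$, and $\nabla_zf=0$ by the choice of rank. Moreover $\nabla_uf\,u'(t)\ne0$, since otherwise $(0,\nabla_u\omega\,u'(t))$ would solve the linearized equation. Splitting again, we replace $f$ by one component for which this derivative is nonzero.

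For each such pair there is an integer $\nu$ such that
$$|u(t')-u(t)|\le\nu|t'-t|,\qquad|f(u(t'),z)|\ge|t'-t|/\nu\tag{3.2}$$
whenever $|t'-t|<1/\nu$. Fix $\nu$ and a $t$-interval of length less than $1/\nu$. We obtain a set $A$ of pairs $(t,z)$, with projection $T$, such that (3.2) holds for all $(t,z)\in A$ and $t'\in T$. Extend $u|_T$ to a Lipschitz map $\tilde u$ on $\mathbb R$. Then $H(t,z):=f(\tilde u(t),z)$ is of class $\mathcal L^k$, and both $H$ and $\nabla_zH$ vanish on $A$.

Suppose $k=1$. For $(t,z),(t',z')\in A$ we have, uniformly,
$$|t-t'|\le\nu|H(t',z)-H(t',z')|=o(|z-z'|).$$
Since $e\le1$, subdividing the range of $z$ shows that $T$ is null.

Suppose $k\ge2$, and apply Lemma 3.1 to $H$. Take two points of one piece $A'$, with $z=\psi(t,w)$ and $z'=\psi(t',w')$. The segment from $z$ to $\psi(t',w)$ has length $O(|t-t'|)$, and $\nabla_zH(t',\cdot)=O(|t-t'|)$ on it. By (3.2) and (3.1),
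$$|t-t'|/\nu\le|H(t',z)|\le|H(t',\psi(t',w))|+C|t-t'|^2\le C|w-w'|^k+C|t-t'|^2.$$
On short $t$-intervals this gives $|t-t'|\le C|w-w'|^k$. So $t$ is a function of $w$, and Lemma 3.2 applies because $e\le k$. $\triangle$

For $F(u,y)=f(y)-u$ with $f$ scalar and $u(t)=t$, this is Morse's theorem on critical values.

## 4 Exactness of the Multiplier Estimate

Let $I=I(x,y)$ denote the set of active indices, including all equalities. At a solution, (A2) gives an alternative. If some inequality is active, then $\nabla_yg_I$ has rank at least $q+1$, so its kernel has dimension at most $d$. If none is active, then $\nabla_yg_I$ is surjective.

**Theorem 4.1 (chain rule for all multipliers).** *Assume (A1), (A2) and $k\ge d$. Then (1.3) holds almost everywhere along every absolutely continuous curve in $U$.*

**Proof.** Apply Theorem 3.3 to $u(t)=(x(t),\mu(x(t)))$ and to the finitely many maps
$$F_I((x,\alpha),y):=(\varphi(x,y)-\alpha,\ g_I(x,y)).$$
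Fix a nonexceptional $t$ at which $u$ is differentiable, and let $y\in S(x(t))$. We claim that some $w$ satisfies
$$\nabla_xg_I\,x'+\nabla_yg_I\,w=0,\qquad(\mu\circ x)'=\langle\nabla_x\varphi,x'\rangle+\langle\nabla_y\varphi,w\rangle.\tag{4.1}$$
If an inequality is active, this is Theorem 3.3. Otherwise, solve the first equation by surjectivity. Then (2.1) at $(x(t+\tau),y+\tau w)$, for both signs of $\tau$, gives the second equation.

For $\lambda\in\Lambda(x(t),y)$, multiply the constraint equations by the $\lambda_i$ and add them to the second equation. The terms containing $w$ cancel because $\nabla_yL=0$. $\triangle$

**Theorem 4.2 (exactness almost everywhere).** *Assume (A1), (A2) and $k\ge d$. For almost every $x\in U$, the function $\mu$ is strictly differentiable at $x$ and*
$$\bar\partial\mu(x)=D(x,y)=\{\nabla\mu(x)\}\quad\text{for all }y\in S(x).$$
*If also $k\ge2$, then for almost every $x$,*
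$$\mu(x+h)\le\mu(x)+\langle\nabla\mu(x),h\rangle+O(|h|^2).\tag{4.2}$$

**Proof.** Let $N_j$ be the set of $x$ such that $\partial_{x_j}g_I\notin\operatorname{range}\nabla_yg_I$ at some $y\in S(x)$. It is the projection of a finite union of locally closed sets, so it is $\sigma$-compact. By Theorem 3.3 and the alternative above, it is null on every line parallel to the $j$th axis. Hence $N_j$ is null.

Let $x\notin\bigcup_jN_j$ be a point of differentiability of $\mu$, and let $y\in S(x)$. There is a matrix $W$ with $\nabla_xg_I+\nabla_yg_IW=0$. Consequently
$$D(x,y)=\{v\},\qquad v:=\nabla_x\varphi+W^{\top}\nabla_y\varphi.$$
Inequality (2.1) at $(x+h,y+Wh)$ gives $\mu(x+h)\le\mu(x)+\langle v,h\rangle+o(|h|)$, with remainder $O(|h|^2)$ if $k\ge2$. Thus $v=\nabla\mu(x)$.

Clarke's gradient formula may ignore a null set [6, Theorem 2.5.1], and $D$ has closed graph. Therefore $\bar\partial\mu(x)\subset\operatorname{co}D(x)=\{v\}$, which implies strict differentiability. $\triangle$

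So (1.2) is an equality almost everywhere, even without inner semicontinuity. With $m$ derivatives, the envelope identity needs no qualification condition at all.

**Corollary 4.3 (envelope identity without qualification conditions).** *Let $k\ge m$, and drop (A1) and (A2). Let $x(\cdot)$ be a curve in $U$. For almost every $t$ at which $x$ and $\mu\circ x$ are differentiable, every Fritz John multiplier $(\lambda_0,\lambda)$ at every $y\in S(x(t))$ satisfies*
$$\lambda_0(\mu\circ x)'(t)=\Big\langle\lambda_0\nabla_x\varphi+\sum_i\lambda_i\nabla_xg_i,\ x'(t)\Big\rangle.$$

**Proof.** Replace infinite values of $\mu\circ x$ by zero. The kernel condition of Theorem 3.3 is now automatic, so (4.1) is solvable at every solution. Combine its equations with the weights $\lambda_i$ and $\lambda_0$. $\triangle$

## 5 Existence of Hölder Subgradients

Estimate (4.2) bounds $\mu$ from above, with a constant depending on $x$. It allows narrow dips of $\mu$ arbitrarily close to $x$. To obtain a lower bound, we count the places where dips can occur.

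The *complexity* of a semialgebraic set is a bound on the ambient dimension and on the number and degrees of the polynomials describing it. We use the following standard facts [18, 21].

- A fixed first-order formula applied to sets of bounded complexity defines a set of bounded complexity.
- Such a set has nowhere dense boundary and meets each line in a bounded number of intervals.
- A semialgebraic function on an open cube is $C^2$ outside a nowhere dense semialgebraic set, whose complexity is bounded in terms of that of the function.
- A nowhere dense set of bounded complexity in a cube of side $r$ in $\mathbb R^N$ can be covered by $C(r/\rho)^{N-1}$ balls of radius $\rho\le r$.

**Lemma 5.1 (steep crossings).** *Let $Q\subset\mathbb R^N$ be an open cube of side $r\ge\rho>0$. Let $f:Q\to\mathbb R$ be semialgebraic, and let $b:Q\to\mathbb R$ be $K$-Lipschitz, $K>0$. Let $\Omega_0$ be the set of points near which $f$ is $C^1$ with $\max_j|\partial_jf|<4K$. Then*
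$$Z:=\{x\in Q\mid|f(x)-b(x)|\le K\rho,\ \ B(x,\rho)\not\subset\Omega_0\}$$
*can be covered by $C(r/\rho)^{N-1}$ balls of radius $\rho$, where $C$ depends only on the complexity of $f$.*

**Proof.** Let $\Omega_j^\pm$ be the open set where $f$ is locally $C^1$, $\pm\partial_jf>2K$, and $\pm2\partial_jf>|\partial_if|$ for all $i$. Together with $\Omega_0$, these sets cover a dense subset of $Q$. Put $a:=4\sqrt N+3$. The points within $(a+1)\rho$ of their boundaries admit the required covering.

For any other $x\in Z$, the ball $B(x,(a+1)\rho)$ lies in some $\Omega_j^\pm$. Put $G:=\pm(f-b)$. For $|v|\le\rho$, integration along a segment gives
$$G(x+v+a\rho e_j)\ge-K\rho+2K(a-2\sqrt N)\rho-K(a+1)\rho>0.$$
Likewise $G(x+v-a\rho e_j)<0$. So each point of $B(x,\rho)$ lies within $a\rho$, along its $e_j$-line, of a zero of $G$ in $\Omega_j^\pm$.

Such a line meets $\Omega_j^\pm$ in boundedly many intervals, and $G$ is strictly increasing on each of them. By Fubini's theorem, the union of these balls $B(x,\rho)$ has measure at most $C\rho r^{N-1}$. A maximal $\rho$-separated set of their centers gives the covering. $\triangle$

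**Lemma 5.2 (zeros with large gradient).** *Let $H\in C^k(\mathbb R^N)$ have compact support, where $k\ge2$. For $0<r\le\ell\le1$, the set $\{H=0,\ |\nabla H|\ge\ell^{k-1}\}$ can be covered by $C\ell^{-1}r^{1-N}$ balls of radius $r$, with $C$ independent of $r$ and $\ell$.*

**Proof.** Cover the support by $C\ell^{-N}$ open cubes of side $c\ell$. In each cube let $P$ be the Taylor polynomial of $H$ of degree $k-1$ at the center. For a small fixed $c$, the function $b:=P-H$ is $K$-Lipschitz there, with $K:=\ell^{k-1}/(6\sqrt N)$.

On the set in question, $P=b$ and $\max_j|\partial_jP|\ge5K$. Lemma 5.1, with radius $cr$, gives $C(\ell/r)^{N-1}$ balls per cube. $\triangle$

**Theorem 5.3 (Hölder expansion almost everywhere).** *Assume (A1) and (A2), and let $0<s\le1$ with $s<s_*$. For almost every $x\in U$,*
$$\mu(x')=\mu(x)+\langle\nabla\mu(x),x'-x\rangle+O(|x'-x|^{1+s}).\tag{5.1}$$
*If $s_*>1$, then $\mu$ has a second-order Taylor expansion almost everywhere.*

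**Proof.** The hypothesis implies $k>d$, $k\ge2$ and $1+s<k$. We work in the interior of a cube $V$ from Lemma 2.1.

*Step 1: reduction to a contact set.* For $i,j\in\mathbb N$, take the infimum of the affine functions of slope at most $j$ that majorize $\mu-i|\cdot|^2$ on $V$. It is a finite concave function. By (4.2), almost every point of $V$ is a contact point for some $i,j$.

A concave function agrees with a $C^{1,1}$ function on $V$ outside a set of arbitrarily small measure [1, Theorem 1.3]. Hence almost all of $V$ is covered by countably many sets
$$E=\{x\in V\mid\mu(x)=h(x)\},\qquad h\in C^{1,1}(\mathbb R^n).$$
Fix one such $h$ and put $u:=h-\mu$. For a density point $x$ of $E$, let $M(\rho):=\max_{B(x,\rho)}u$. Call $x$ *bad* if $M(\rho)>\rho^{1+s}$ for arbitrarily small dyadic $\rho$. If $x$ is not bad, then $\nabla h(x)$ is a Hölder subgradient of order $s$. By (4.2), assertion (5.1) will follow once we show that the bad points form a null set.

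*Step 2: choice of scales.* A bad point $x$ has arbitrarily small dyadic radii with
$$M(\rho)>\rho^{1+s},\qquad M(2\rho)\le8M(\rho).\tag{5.2}$$
To see this, start from a small $\rho_0$ satisfying the first inequality, and double the radius while the second fails. The first inequality persists. Also $\rho^3/\rho_0\le M(\rho)\le C\rho$ along the way, so the process stops at some $\rho\le C\sqrt{\rho_0}$.

For such a radius choose a dyadic $\eta$ with $\eta\le M(\rho)<2\eta$. Then
$$\rho^2\le\rho^{1+s}<2\eta\le C\rho,$$
so $\eta$ has $O(\log(1/\rho))$ possible values. Choose $x_1\in B(x,\rho)$ with $u(x_1)\ge\eta$. Note that $u\le16\eta$ on $B(x,2\rho)$.

Fix a constant $C_1\ge1$. If $\rho$ is small enough, there are no $\bar x\in B(x,2\rho)$ and $v\in\mathbb R^n$ such that
$$u(x')\ge\frac\eta2+\langle v,x'-\bar x\rangle-C_1\frac\eta\rho|x'-\bar x|\quad\text{on }B(\bar x,\rho).\tag{5.3}$$
Indeed, (5.3) would make $u$ positive on a half-ball of radius $\rho/(4C_1)$, whereas $x$ is a density point of $\{u=0\}$. All constants below are independent of $x$, $\rho$ and $\eta$, and we take $C_1$ large enough for each use of (5.3).

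*Step 3: two constraints cross near the dip.* Apply Lemma 2.1 at $x_1$. Alternative (a) gives (5.3), because $\rho^2<2\eta$. So (b) holds with some $\Phi$ and $z_1$. Choose $i$ such that $\theta_i$ attains the maximum in (2.2) at $(x_1,z_1)$.

We claim that for some $j$ and $x_2\in B(x_1,\rho)$, the function $H:=\theta_j-\theta_i$ satisfies
$$H(x_2,z_1)=0,\qquad|\nabla H(x_2,z_1)|\ge\rho^s.\tag{5.4}$$
Suppose not. If $x'\in B(x_1,\rho)$ and $H(x',z_1)>0$, then $H(\cdot,z_1)$ has a zero on $[x_1,x']$. Expansion at that zero gives
$$H(x',z_1)\le\rho^s|x'-x_1|+C|x'-x_1|^2\le C\frac\eta\rho|x'-x_1|.$$
As this holds for every $j$, on $B(x_1,\rho)$ we have
$$\mu(x')\le f(x',z_1,\theta_i(x',z_1))+C\frac\eta\rho|x'-x_1|.$$
The first term on the right has bounded second derivatives and equals $\mu(x_1)$ at $x_1$. This again gives (5.3), and the claim follows.

*Step 4: polynomial approximation.* Put
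$$r:=\rho^{(1+s)/k},\qquad\ell:=\rho^{s/(k-1)}.$$
Then $\rho=o(r)$ and $r\le\ell$. Fix a small $c>0$. For each $\Phi$ and each pair $i,j$, use Lemma 5.2 to cover the set defined by (5.4) with cubes of side $cr/2$, and then double these cubes. We get a family, independent of $x$, of at most
$$C\ell^{-1}r^{1-n-d}\tag{5.5}$$
open cubes $Q\times Q'\subset\mathbb R^n\times\mathbb R^d$, each with an associated $\Phi$. For small $\rho$, one of the cubes associated with the function $\Phi$ of Step 3 contains $B(x,4\rho)\times\{z_1\}$.

On this cube, replace each $\theta_j$ by its Taylor polynomial of degree $k-1$ at the center. Replace $f$ by its Taylor polynomial of the same degree at the corresponding point of the graph of $\max_j\theta_j$. The resulting function $\tilde\Phi$ is continuous and semialgebraic of bounded complexity. If $c$ is small enough, then
$$|\tilde\Phi-\Phi|\le r^k/8\le\eta/4.$$
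The function $\tilde\mu:=\min_{z\in\operatorname{cl}Q'}\tilde\Phi(\cdot,z)$ also has bounded complexity, and it depends only on the cube and $\Phi$. By (b), the function $\tilde u:=h-\tilde\mu$ satisfies
$$\tilde u\le u+\eta/4\ \text{ on }Q,\qquad\tilde u(x_1)\ge3\eta/4.\tag{5.6}$$

*Step 5: the dips produced by one cube.* Let $x_3$ maximize $\tilde u(x')-17\eta|x'-x_1|^2/\rho^2$ on $B(x_1,\rho)$. This function is negative on the boundary. Hence $x_3$ is an interior point, and $\tilde u(x_3)\ge3\eta/4$.

Suppose first that $\tilde\mu$ is $C^2$ near $B(x_3,\rho)$. Put
$$K:=\max\{34,\,2\operatorname{Lip}\nabla h\}\,\eta/\rho^2.$$
Then $\nabla h$ is $K$-Lipschitz, and $|\nabla\tilde\mu(x_3)-\nabla h(x_3)|\le K\rho$. If all second partial derivatives of $\tilde\mu$ were less than $4K$ in absolute value on $B(x_3,\rho)$, then Taylor's formula and (5.6) would give (5.3) with $\bar x=x_3$. So, for some $j$, the point $x_3$ belongs to the set $Z$ of Lemma 5.1 for the functions $\partial_j\tilde\mu$ and $\partial_jh$. Here $\partial_j\tilde\mu$ is set to zero where it does not exist.

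Otherwise, $x$ lies within $3\rho$ of the nowhere dense set where $\tilde\mu$ is not locally $C^2$.

In both cases $x$ lies in a set of measure at most $C\rho r^{n-1}$ that depends only on $\rho$, $\eta$, the cube and its function $\Phi$.

*Step 6: summation.* Sum over the cubes (5.5) and over $\eta$. We obtain sets $E_\rho$ of measure at most
$$C\rho\,r^{-d}\ell^{-1}\log(1/\rho)=C\rho^\varepsilon\log(1/\rho),$$
where
$$\varepsilon=1-\frac{d(1+s)}k-\frac s{k-1}=\frac{k^2-(1+s)((d+1)k-d)}{k(k-1)}>0.$$
Every bad point lies in $E_\rho$ for infinitely many dyadic $\rho$. The Borel–Cantelli lemma now proves (5.1).

Finally, let $s_*>1$ and take $s=1$. Almost every point of $E$ then belongs to one of the closed sets
$$E^j:=\{x\in E\mid|u(x')|\le j|x'-x|^2\text{ on }V\}.$$
At a density point $x$ of $E^j$,
$$|u(x')|\le j\operatorname{dist}(x',E^j)^2=o(|x'-x|^2).$$
By Rademacher's theorem, $h$ is twice differentiable almost everywhere. Hence $\mu=h-u$ has a second-order expansion almost everywhere on $E$. $\triangle$

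## 6 Sharpness of the Thresholds

Fix $\gamma\in(0,1/2)$. Let $C_\gamma\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $\gamma$.

Choose smooth functions $\beta_i:\mathbb R\to[0,1]$ with $|\beta_i^{(j)}|\le C_j\gamma^{-ij}$ as follows. On the $c\gamma^i$-neighborhood of an interval of generation $i$, the function $\beta_i$ equals $0$ for a left subinterval and $1$ for a right one. For $z\in\mathbb R^d$, list these digit functions as
$$b_{(i-1)d+j}(z):=\beta_i(z_j),\qquad i\ge1,\quad1\le j\le d.$$
The map $z\mapsto(b_l(z))_{l\ge1}$ is a bijection from $K:=C_\gamma^d$ onto the set of binary sequences.

Both programs below have the variable $y=(z,t)\in\mathbb R^d\times\mathbb R$ and satisfy (A2) with $w=(0,1)$.

**Theorem 6.1 (every Lipschitz function is marginal).** *Let $nk<d$, and let $f:\mathbb R^n\to\mathbb R$ be Lipschitz. Let $P=\operatorname{co}\{v_1,\dots,v_p\}$ contain $B(0,R)$ for some $R>\operatorname{Lip}f$. There are $C^k$ maps $\xi$ and $\psi$ such that the program*
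$$\text{minimize }t\quad\text{subject to}\quad t\ge\psi(z)+\langle v_i,x-\xi(z)\rangle,\quad i=1,\dots,p,$$
*satisfies (A1) and (A2) on $\mathbb R^n$, and*
$$\mu(x)=f(x),\qquad D(x,y)=P\qquad\text{for all }x\in[0,1]^n,\ y\in S(x).$$
*Moreover, $S$ is single-valued and inner semicontinuous at almost every point of $[0,1]^n$.*

**Proof.** Define $\tau$ by $\gamma^\tau=2^{-d/n}$, and take $\gamma$ so close to $1/2$ that $\tau>k$. Put
$$\xi_j:=\sum_{l\ge1}2^{-l}b_{(l-1)n+j},\qquad j=1,\dots,n.$$
Digits of generation $i$ have coefficients $O(\gamma^{i\tau})$, so the series converges in $C^k$. We have $\xi(K)=[0,1]^n$ and $\nabla\xi=0$ on $K$.

For $z\in K$, digits with $c\gamma^i>|z'-z|$ agree at $z$ and $z'$. Therefore $F:=f\circ\xi$ satisfies
$$|F(z')-F(z)|\le C|z'-z|^\tau\qquad(z\in K,\ z'\in\mathbb R^d).\tag{6.1}$$

Let $\{\chi_Q\}$ be a Whitney partition of unity on $\mathbb R^d\setminus K$ [16, Chapter VI]. Define $\psi:=F$ on $K$ and
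$$\psi:=\sum_Q\chi_Q\cdot\Big(\max_{\operatorname{supp}\chi_Q}F+(\operatorname{diam}Q)^\tau\Big)\quad\text{off }K.$$
At a point at distance $\Delta$ from $K$, the coefficients involved differ by $O(\Delta^\tau)$ from the value of $F$ at a nearest point of $K$. Thus $\psi$ also satisfies (6.1), and its derivatives of order $1\le j\le k$ are $O(\Delta^{\tau-j})$ off $K$. It follows that $\psi\in C^k$ and $\nabla\psi=0$ on $K$. Also $\psi>F$ off $K$, and $\psi$ is coercive. Since $\xi$ is bounded, (A1) holds.

Every feasible point satisfies
$$t\ge f(\xi(z))+R|x-\xi(z)|\ge f(x).$$
The value $t=f(x)$ is feasible exactly when $z\in K$ and $\xi(z)=x$. At such a point all constraints are active and have $y$-gradient $(0,-1)$. Hence the multipliers fill the unit simplex, and $D(x,y)=P$.

If no coordinate of $x$ is a dyadic rational, the solution is unique. Inner semicontinuity there follows from local boundedness and closedness of the graph of $S$. $\triangle$

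Taking $n=1$ proves Theorem 1.1(ii). The choice $f=0$ makes (1.2) strict throughout $(0,1)$. Now let $E$ and its complement both have positive measure in every interval. Then $f(x)=\int_0^x\mathbf 1_E$ gives a marginal function with no point of strict differentiability in $(0,1)$.

**Theorem 6.2 (absence of Hölder subgradients).** *Let $k,d\ge1$, $s>\max\{0,s_*\}$ and $\varepsilon>0$. There are $C^k$ functions $\psi$ and $H$ such that the program*
$$\text{minimize }t\quad\text{subject to}\quad t\ge\psi(z)\pm H(x,z),\qquad x\in\mathbb R,$$
*satisfies (A1) and (A2), and $\mu$ has no Hölder subgradient of order $s$ on a subset of $[0,1]$ of measure at least $1-\varepsilon$.*

**Proof.** We may assume $k\ge d$, since the example for $k=d$, where $s_*=0$, serves for all smaller $k$. Define $e<d$ by $\gamma^e=2^{-d}$. Take $\gamma$ so close to $1/2$ that
$$\tau:=\frac{k^2}{(e+1)k-e}<1+s.$$
For $\nu\in\mathbb N$ put
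$$r:=\gamma^\nu,\qquad\ell:=r^{1-e/k},\qquad\rho:=\ell r^e.$$
Then $r^e=2^{-d\nu}$ and $\ell^kr^e=r^k=\rho^\tau$.

The function $\xi_\nu:=\sum_{l\le d\nu}2^{-l}b_l$ is constant on each cube of generation $\nu$. Its values on these cubes are exactly the points of $r^e\mathbb Z\cap[0,1)$. Its derivatives of order $1\le j\le k$ are bounded by
$$C\sum_{i\le\nu}\gamma^{i(e-j)}\le C\sum_{i\le\nu}\gamma^{-ij(1-e/k)}\le C\ell^{-j}.$$
Fix a smooth $\chi$ supported in $(-1,2)^d$ and equal to $1$ on $[0,1]^d$. The functions
$$H_\nu(x,z):=\chi(z)\,\ell^k\sin\big(2\pi(x/\ell-\xi_\nu(z))\big)$$
are then bounded in $C^k$, uniformly in $\nu$. Choose also smooth functions $\psi_\nu:\mathbb R^d\to[-r^k,0]$, uniformly bounded in $C^k$, that are supported in the cubes of generation $\nu$ and equal $-r^k$ at their centers.

Take infinitely many disjoint closed cubes in the unit ball of $\mathbb R^d$, and similarities $A_j$ mapping them onto $[-1,2]^d$. Choose $a_j\in(0,1)$ so that $a_jH_\nu(x,A_jz)$ and $a_j\psi_\nu(A_jz)$ have $C^k$ norms at most $2^{-j}$ for all $\nu$. Choose $\varepsilon_j\in(0,1)$ with $2\sum_j\varepsilon_j<\varepsilon$. Since $\tau<1+s$, we can then choose $\nu_j$ so large that the corresponding radius $\rho_j$ satisfies
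$$a_j\varepsilon_j\rho_j^\tau\ge j\rho_j^{1+s}.\tag{6.2}$$
In particular $\rho_j\to0$. Define
$$H(x,z):=\sum_ja_jH_{\nu_j}(x,A_jz),\qquad\psi(z):=\psi_\infty(z)+\sum_ja_j\varepsilon_j\psi_{\nu_j}(A_jz),$$
where $\psi_\infty\ge0$ is smooth, coercive and zero on $B(0,2)$. These functions are $C^k$, assumption (A1) holds, and
$$\mu(x)=\min_z\big(\psi(z)+|H(x,z)|\big)\le0.$$

If $\mu(x)<0$, then for some $j$, with the corresponding $r$ and $\ell$, there is $\xi\in r^e\mathbb Z$ such that
$$|\sin(2\pi(x/\ell-\xi))|<\varepsilon_jr^e.$$
Since $\frac12\in r^e\mathbb Z$, this places $x$ within $\varepsilon_j\rho_j/4$ of $\rho_j\mathbb Z$. Hence $\{\mu<0\}\cap[0,1]$ has measure less than $\varepsilon$.

On the other hand, at each point of $\rho_j\mathbb Z$ the sine vanishes at the center of some cube of generation $\nu_j$. By (6.2),
$$\mu\le-j\rho_j^{1+s}\quad\text{on }\rho_j\mathbb Z.$$
A point $x$ with $\mu(x)=0$ maximizes $\mu$, so its only possible Hölder subgradient is $0$. But $x$ lies within $\rho_j$ of $\rho_j\mathbb Z$ for every $j$, so $0$ is not a Hölder subgradient of order $s$. $\triangle$

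**Proof of Theorem 1.1.** Part (i) consists of Theorems 4.1 and 4.2, part (ii) follows from Theorem 6.1, and part (iii) from Theorems 5.3 and 6.2.

For (iv), note that $s_*-1$ has the sign of $k^2-2(d+1)k+2d$. This convex polynomial equals $-1$ at $k=1$ and at $k=2d+1$, and it is positive for $k\ge2d+2=2(m-q)$. A second-order expansion provides a Hölder subgradient of order $1$. So Theorems 5.3 and 6.2 with $s=1$ give both assertions. $\triangle$

## 7 Application to Bilevel Programming

Let $U=\mathbb R^n$ and $q=0$, and consider minimizing $F(x,y)$ subject to $y\in S(x)$. The value function approach of [19, 11] leads to the penalty
$$\Psi(x,y):=F(x,y)+\kappa\big(\varphi(x,y)-\mu(x)\big)+\kappa'\sum_ig_i(x,y)^+,\qquad\kappa,\kappa'>0.$$
Replacing the derivative of $\mu$ by its multiplier estimate gives
$$\mathcal D(x,y):=\nabla F+\kappa\nabla\varphi-\kappa\operatorname{co}D(x)\times\{0\}+\kappa'\sum_iB_i\nabla g_i,$$
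where $B_i$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $g_i(x,y)$ is negative, zero or positive. Computing an element of $\mathcal D$ requires one global lower-level solution and one multiplier, both chosen arbitrarily.

**Theorem 7.1 (descent with arbitrary multipliers).** *Assume (A1) and (A2), and let $F,\varphi,g_i$ be $C^\infty$. Let $\alpha_j>0$ satisfy $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$. If a bounded sequence satisfies*
$$(x_{j+1},y_{j+1})\in(x_j,y_j)-\alpha_j\mathcal D(x_j,y_j),$$
*then $\Psi(x_j,y_j)$ converges, and $0\in\mathcal D$ at every cluster point.*

**Proof.** The map $\mathcal D$ is locally bounded, with closed graph and nonempty convex values. By [7, Theorem 3.2], applied to $\arctan\Psi$, it suffices to verify two conditions.

1. Along every solution of $c'\in-\mathcal D(c)$, the function $\Psi$ is nonincreasing, and it is nonconstant unless $0\in\mathcal D(c(0))$.
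2. The set $\Psi(\{0\in\mathcal D\})$ has dense complement.

Theorem 4.1 and the elementary chain rule for $g_i^+$ give $(\Psi\circ c)'=\langle v,c'\rangle$ for all $v\in\mathcal D(c)$, almost everywhere. Taking $v=-c'$ proves the first condition.

For the second, we combine Carathéodory's theorem with Sard's theorem, in the spirit of [2]. At a zero of $\mathcal D$, write the element of $\operatorname{co}D(x)$ as $\sum_{l=0}^n\omega_l\nabla_xL(x,y^l,\lambda^l)$, and let $\beta_i\in B_i$ be the remaining coefficients. Consider the smooth function
$$F(x,y)+\kappa\varphi(x,y)-\kappa\sum_l\omega_lL(x,y^l,\lambda^l)+\kappa'\sum_i\beta_ig_i(x,y)$$
of all the displayed variables. Restrict it to the affine subspace on which $\sum_l\omega_l=1$, the multipliers of inactive constraints vanish, and $\beta_i$ is frozen at $0$ or $1$ for those $i$ with $g_i\ne0$ at the given point.

The given point is critical on this subspace. The derivatives in $x$, $y$ and $y^l$ vanish by stationarity. Those in the free $\lambda_i^l$ and $\beta_i$ vanish because the corresponding constraints are active. Those in $\omega$ vanish because $L(x,y^l,\lambda^l)=\mu(x)$ for all $l$.

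The critical value is $\Psi(x,y)$. Only finitely many subspaces occur, so these values form a null set by Sard's theorem. $\triangle$

**Remark 7.2 (scope of the application).** At a cluster point with $y\in S(x)$, the inclusion $0\in\mathcal D(x,y)$ yields the multiplier system of the value function approach [19]. Theorem 7.1 does not assert that cluster points are feasible for the bilevel program. It requires no definability, convexity, uniqueness of lower-level solutions, or linear independence of the active gradients.

## References

[1] D. AZAGRA, A. CAPPELLO, P. HAJŁASZ (2023), A geometric approach to second-order differentiability of convex functions, arXiv:2303.06265.

[2] L. BARBET, M. DAMBRINE, A. DANIILIDIS, L. RIFFORD (2016), Sard theorems for Lipschitz functions and applications in optimization, *Israel J. Math.* **212**, 757–790.

[3] S. M. BATES (1993), Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.* **117**, 279–283.

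[4] J. BOLTE, E. PAUWELS (2021), Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, *Math. Program.* **188**, 19–51.

[5] J. BOLTE, E. PAUWELS, C. TRAORÉ (2026), The adjoint state method for parametric definable optimization without smoothness or uniqueness, arXiv:2603.26503.

[6] F. H. CLARKE (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.

[7] D. DAVIS, D. DRUSVYATSKIY, S. KAKADE, J. D. LEE (2020), Stochastic subgradient method converges on tame functions, *Found. Comput. Math.* **20**, 119–154.

[8] J. GAUVIN, F. DUBEAU (1982), Differential properties of the marginal function in mathematical programming, *Math. Program. Study* **19**, 101–119.

[9] L. P. HAI, F. LARA, B. S. MORDUKHOVICH (2024), Regular subgradients of marginal functions with applications to calculus and bilevel programming, arXiv:2405.20737.

[10] P. MILGROM, I. SEGAL (2002), Envelope theorems for arbitrary choice sets, *Econometrica* **70**, 583–601.

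[11] B. S. MORDUKHOVICH, N. M. NAM, H. M. PHAN (2011), Variational analysis of marginal functions with applications to bilevel programming, *Mathematics Research Reports*, Paper 91, Wayne State University.

[12] A. P. MORSE (1939), The behavior of a function on its critical set, *Ann. of Math.* **40**, 62–70.

[13] E. PAUWELS (2023), Conservative parametric optimality and the ridge method for tame min-max problems, *Set-Valued Var. Anal.* **31**.

[14] S. M. ROBINSON (1976), Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* **13**, 497–513.

[15] J. E. SPINGARN, R. T. ROCKAFELLAR (1979), The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* **4**, 425–430.

[16] E. M. STEIN (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton.

[17] H. WHITNEY (1935), A function not constant on a connected set of critical points, *Duke Math. J.* **1**, 514–517.

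[18] R. WONGKEW (1993), Volumes of tubular neighbourhoods of real algebraic varieties, *Pacific J. Math.* **159**, 177–184.

[19] J. J. YE, D. L. ZHU (1995), Optimality conditions for bilevel programming problems, *Optimization* **33**, 9–27.

[20] Y. YOMDIN (1986), On functions representable as a supremum of a family of smooth functions II, *SIAM J. Math. Anal.* **17**, 961–969.

[21] Y. YOMDIN, G. COMTE (2004), *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin.
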